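\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\mcC}{\mathcal{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\trap}{trap}

\title{The Geometry of Sets Separable by ReLU Networks of Width Equal to the Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, for every $d\geq2$, which families of disjoint compact sets in $\IR^d$ can be classified by a ReLU network of width $d$ and arbitrary depth. This is possible if and only if the classes lie in disjoint smooth balls and there is a strongly convex function such that every point outside the balls can reach infinity, avoiding the data, along a path on which the function does not decrease. The proof starts from the description of a ReLU layer as a projection onto a polyhedral cone followed by an affine map. Its main step shows that such projections, although they collapse everything they move, can make data of small dimension follow an arbitrary isotopy. It follows that width $3$ separates the two components of a link in $\IR^3$ exactly when the link is split, and that width $d$ fits arbitrary labels on disjoint convex sets. We also construct, in every dimension, a disc and a point which are separated at width $d$ by the leaky ReLU but not by the ReLU.
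\end{abstract}

\section{Introduction}

A deep network with the activation $\mathrm{ReLU}(s)=s_+=\max(s,0)$ can classify any finite family of disjoint compact sets in $\IR^d$ if its layers have $d+1$ neurons \cite{HS}. With $d$ neurons per layer this is no longer true, and the outcome depends on the shape of the data. We study this critical case, that is, networks
\begin{align}\label{eq:network}
\boxed{F=L\circ T^{(N)}\circ\dots\circ T^{(1)},\qquad T^{(k)}(z)=\mathrm{ReLU}(A^{(k)}z+b^{(k)})}
\end{align}
on $\IR^d$, where $L$ is affine, the depth $N$ is arbitrary, and every hidden layer has at most $d$ neurons. We call these \emph{narrow networks}. The question of which data such networks can classify goes back at least to Olah's discussion of nested and linked classes \cite{Olah}. Several obstructions and some special constructions are known. To our knowledge, no necessary and sufficient condition has been found for the ReLU in any dimension $d\geq 2$.

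\paragraph{Contributions.}
Vallin, Larsson and Larson \cite{VLL}, following Carlsson \cite{Carlsson}, write a ReLU layer as a cone projection followed by an affine map, so that a narrow network becomes a sequence of projections of the input space. We use this description to answer the question.
\begin{itemize}
\item We characterize the families of compact sets that narrow networks can separate, for any number of classes and every $d\geq2$ (Theorem~\ref{thm:main}). No regularity of the sets is assumed.
\item For data of zero $(d-1)$-dimensional measure the condition is purely topological: the classes must lie in disjoint smooth balls. In particular, a two-component link in $\IR^3$ is separable at width $3$ if and only if it is split.
\item Disjoint compact convex sets can always be given arbitrary labels at width $d$.
\item In general the condition is not topological. In every dimension there is a pair of classes which a diffeomorphism makes linearly separable, but which no narrow ReLU network separates.
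\end{itemize}

\paragraph{Previous Works.}
On the negative side, Hanin and Sellke \cite{HS} proved that narrow networks are not universal, using that outside one convex region their level sets are unbounded. Johnson \cite{Johnson} obtained a related obstruction by approximating the activation with injective functions. Nguyen, Mukkamala and Hein \cite{NMH} studied connectedness of decision regions for invertible activations, and Beise, Dias Da Cruz and Schr\"oder \cite{BDS} proved that the components of the decision regions are unbounded. Recently, Ren and Lim \cite{RL} showed that two manifolds with nonzero linking number cannot be separated, and announced a sequel on finer invariants. Our necessity proof combines the half-line argument of \cite{HS,BDS} with the approximation idea of \cite{Johnson}. What it adds is that a single convex function increases along all the resulting paths.

On the positive side, narrow ReLU classifiers have been constructed when the classes are divided by a cone \cite{BD} or a convex polytope \cite{Huang}. Vallin, Larsson and Larson \cite{VLL2} treated classes divided by the graph of a $C^2$ function, by projecting onto half-spaces from the outside in. Lemma~\ref{lem:realize} below is a version of their technique. More is known for the leaky ReLU, whose width-$d$ networks approximate all diffeomorphisms of $\IR^d$ \cite{Hwang}. From this, Yang, Zhou and Zhou \cite{YZZ} deduced that such networks separate classes contained in disjoint smooth balls. For the ReLU that approach needs one more neuron per layer, and Proposition~\ref{prop:tube} shows that the conclusion is false without it.

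\paragraph{Outline.}
In Section~\ref{sec:2} we introduce trapped sets, state the characterization, and prove necessity. In Section~\ref{sec:3} we develop curved projections and use them to transport data along isotopies. Sufficiency is proved in Section~\ref{sec:4}. Section~\ref{sec:5} contains the applications, and Section~\ref{sec:6} a summary.

\section{Narrow Networks and Trapped Sets}\label{sec:2}

Throughout, $d\geq2$ and $m\geq2$. The classes $X_1,\dots,X_m\subset\IR^d$ are nonempty, compact and pairwise disjoint. Dropping the index of a family of sets denotes its union, so $X=\bigcup_iX_i$.

\begin{definition}[Separability]
The classes are \emph{separable} if a narrow network $F:\IR^d\to\IR$ maps them into pairwise disjoint compact intervals.
\end{definition}

This property of $F$ is stable under small uniform perturbations on $X$. By a \emph{limit map} on a compact set we mean a uniform limit, on that set, of narrow networks $\IR^d\to\IR^d$. Compositions and uniform limits of limit maps are limit maps.

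\subsection{Half-Space Projections}

A \emph{half-space projection} is a map
\begin{align}\label{eq:half}
\boxed{p(z)=z-g(z)_+\,v}
\end{align}
where $g$ is affine and $\nabla g\cdot v=1$. It fixes $\{g\leq0\}$ and moves all other points along $-v$ to $\{g=0\}$. The following lemma restates results of \cite{VLL,VLL2}.

\begin{lem}[Projection Form]\label{lem:form}
On a compact set, every half-space projection agrees with a narrow network. Conversely, if all $A^{(k)}$ in \eqref{eq:network} are invertible $d\times d$ matrices, then $F=\tilde L\circ p_n\circ\dots\circ p_1$, where $\tilde L$ is affine and the $p_k$ are half-space projections.
\end{lem}
\begin{proof}
Take $-g$ as first coordinate, and complete it by affine coordinates that are constant along $v$ and positive on the compact set. In these coordinates $p$ agrees with the ReLU on that set.

Conversely, let $A_b(z)=Az+b$ be invertible. Let $a_i$ be the rows of $A$ and $a_i^*$ the dual basis. Then $\mathrm{ReLU}\circ A_b=A_b\circ\pi$, where the cone projection $\pi$ is the composition of the $d$ maps \eqref{eq:half} with $g=-(a_i\cdot z+b_i)$ and $v=-a_i^*$. An affine conjugate of a half-space projection is a half-space projection, so all affine maps can be moved to the output.
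\end{proof}

The max-min construction of \cite{HS} turns separation into exact labeling.

\begin{lem}[Exact Labels]\label{lem:labels}
If the classes are separable and $c_1,\dots,c_m\in\IR$, then some narrow network equals $c_i$ on $X_i$ for all $i$.
\end{lem}
\begin{proof}
On pairs $(s,y)$, the updates $y\leftarrow\max(y,\alpha(s))$ and $y\leftarrow\min(y,\alpha(s))$ with $\alpha$ affine are half-space projections. Number the classes so that the intervals $I_i\supset F(X_i)$ increase, and start from $(s,y)=(F,1)$. For $j=2,\dots,m$ put $y\leftarrow\min(\max(y,\alpha_j(s)),j)$, where $\alpha_j\leq1$ on $I_1,\dots,I_{j-1}$ and $\alpha_j\geq j$ on $I_j,\dots,I_m$. This gives $y=i$ on $X_i$.

Now set $s\leftarrow y$. For $j=1,\dots,m$ put $y\leftarrow\min(\max(y,c_j+\Lambda(s-j)),c_j-\Lambda(s-j))$. For large $\Lambda$ this gives $y=c_j$ at $s=j$ and changes nothing at $s=1,\dots,j-1$.
\end{proof}

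\subsection{Trapped Sets}

A \emph{potential} is a smooth function $u:\IR^d\to\IR$ whose Hessian is at least $2\mu I$ for some $\mu>0$. We denote its minimizer by $o$.

\begin{definition}[Trapped Set]
A point $z$ \emph{escapes} if there is a continuous path $\gamma:[0,\infty)\to\IR^d\setminus X$ with $\gamma(0)=z$ and $|\gamma(s)|\to\infty$, such that $u\circ\gamma$ is nondecreasing. The set of points that do not escape is denoted by $\trap_u(X)$. It contains $X$.
\end{definition}

One may think of $u$ as height and of $\trap_u(X)$ as the data together with the air pockets under it.

\paragraph{Straightening of Paths.}
Suppose that a path $\gamma$ avoids $o$ and that $u(\gamma(s))\geq u(\gamma(s'))-\delta$ whenever $s'\leq s$. Move $\gamma(s)$ outward on its ray from $o$ to the level $\max_{s'\leq s}u(\gamma(s'))$. An outward displacement of length $r$ raises $u$ by at least $\mu r^2$. We therefore get a continuous path $\tilde\gamma$ with the same initial point such that
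\begin{align}\label{eq:straight}
u\circ\tilde\gamma\ \text{ is nondecreasing},\qquad|\tilde\gamma-\gamma|\leq\sqrt{\delta/\mu}
\end{align}

\begin{lem}[Compactness]\label{lem:compact}
The set $\trap_u(X)$ is a compact subset of $\conv X$.
\end{lem}
\begin{proof}
If $z\notin\conv X$, take a unit vector $w$ parallel to a hyperplane that strictly separates $z$ from $X$, with its sign chosen so that $\nabla u(z)\cdot w\geq0$. Then $z$ escapes along the ray in direction $w$.

It remains to show that the escaping points form an open set. An escape path $\gamma$ from $z$ has positive distance from $X$. If $z\neq o$, join a nearby point to $z$ by a segment, continue along $\gamma$, and apply \eqref{eq:straight}. If $z=o$, a nearby point reaches $\gamma$ within its own level set, which is small and connected.
\end{proof}

A \emph{smooth ball} is the image of the closed unit ball of $\IR^d$ under a smooth embedding into $\IR^d$. We can now state the characterization.

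\begin{thm}[Separability at Width $d$]\label{thm:main}
The classes $X_1,\dots,X_m$ are separable if and only if there are a potential $u$ and pairwise disjoint smooth balls $B_1,\dots,B_m$ such that
\begin{align}\label{eq:criterion}
\boxed{X_i\subset B_i\ \text{ for all } i,\qquad\trap_u(X)\subset B_1\cup\dots\cup B_m}
\end{align}
\end{thm}

\subsection{Necessity of the Condition}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $F$ map the classes into disjoint intervals, numbered increasingly. Pad the layers to width $d$ and perturb the matrices to be invertible. By Lemma~\ref{lem:form} we may then write $F=L\circ p_n\circ\dots\circ p_1$ with $p_k(z)=z-g_k(z)_+v_k$. Let $K$ be a closed round ball with $X$ in its interior. A last projection in a direction along which $L$ is constant does not change $F$. By appending one, we may assume that $g_n>0$ on $K$.

\emph{Paths in level sets.} For $z\in K$ let $k$ be the least index with $g_k(z)\geq0$. Move from $z$ with velocity $v_k$ until $\partial K$ is reached or some $g_j$ with $j<k$ vanishes. On this segment $p_1,\dots,p_{k-1}$ are the identity and $p_k$ is constant, so $F$ is constant. Repeat from the endpoint. The index decreases each time, so after at most $n$ segments we reach $\partial K$ without changing $F$.

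\emph{The potential.} Choose $\lambda_n,\lambda_{n-1},\dots,\lambda_1$, in this order, such that
\begin{align}
\lambda_k>\sum_{j>k}\lambda_j|\nabla g_j\cdot v_k|+2|v_k|\max_{z\in K}|z|
\end{align}
On a segment with index $k$ we have $(g_j)_+=0$ for $j<k$, and $(g_k)_+$ grows at unit rate. Hence $u_0(z)=|z|^2+\sum_k\lambda_kg_k(z)_+$ increases along all the paths above. Mollifying the sum gives, for any $\delta>0$, a potential $u$ with $\mu=1$ and $|u-u_0|\leq\delta$.

Let $G$ be the preimage under $F$ of the closed middle thirds of the $m-1$ gaps between the intervals. Fix $\delta$ such that $\sqrt{2\delta}$ is less than both $\dist(G,X)$ and $\dist(\partial K,\conv X)$. In the $i$-th middle third choose $c_i\neq F(o)$. If $z\in K$ and $F(z)=c_i$, then the path from $z$ stays in $G$ and avoids $o$, and $u$ drops by at most $2\delta$ along it. Its straightening \eqref{eq:straight} avoids $X$ and ends outside $\conv X$. So $z$ escapes, by Lemma~\ref{lem:compact}. With $c_0=-\infty$ and $c_m=\infty$, the trapped set is thus the union of the compact sets
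\begin{align}
Y_i=\trap_u(X)\cap\{c_{i-1}<F<c_i\}\supset X_i
\end{align}

\emph{The balls.} In each $p_k$ replace $s_+$ by $(1-\varepsilon)\varepsilon\log(1+e^{s/\varepsilon})$, whose derivative lies in $(0,1-\varepsilon)$. This turns $p_n\circ\dots\circ p_1$ into a diffeomorphism $P$ of $\IR^d$. For small $\varepsilon$, the compact set $P(Y_i)$ lies in the open slab $\{c_{i-1}<L<c_i\}$, and hence in a closed ellipsoid contained in that slab. Let $B_i$ be the preimage of this ellipsoid under $P$.
\end{proof}

\section{Curved Projections and Transport of Thin Sets}\label{sec:3}

Let $\IS$ be the unit sphere in $\IR^d$ and give the cylinder $\mcC=\IS\times\IR$ the product metric. Its points are written $(x,y)$, and $y$ is called the height. A \emph{disc} $D(p,r)\subset\IS$ is an open geodesic ball with $r<1$. We identify it with a Euclidean ball by normal coordinates $\xi$ centered at $p$.

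A set is \emph{thin} if its $(d-1)$-dimensional Hausdorff measure is zero. Locally Lipschitz images of thin sets are thin. In particular, the projection of a thin set to $\IS$ has empty interior.

\begin{definition}[Move]
Let $\varphi$ be a smooth function on $\IS$ and $v$ a smooth vector field on $\IS$ with flow $\chi^s$. The \emph{move} with \emph{profile} $\varphi$ and field $v$ is the map $M_{\varphi,v}:\mcC\to\mcC$ that fixes $\{y\leq\varphi(x)\}$ and satisfies
\begin{align}
\boxed{M_{\varphi,v}(x,y)=(x',\varphi(x')),\quad x'=\chi^{y-\varphi(x)}(x),\qquad\text{for } y\geq\varphi(x)}
\end{align}
\end{definition}

Moves are locally Lipschitz. They are curved analogues of \eqref{eq:half}, with a graph in place of the hyperplane and a vector field in place of the direction.

\subsection{Realization by Narrow Networks}

Let $u$ be a potential with $o=0$ and $u(0)=0$. We identify $\IR^d\setminus\{0\}$ with $\IS\times(0,\infty)$ through the diffeomorphism $z\mapsto(z/|z|,u(z))$. A move with positive profile then acts on $\IR^d$ and fixes $0$.

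\begin{lem}[Realization of Moves]\label{lem:realize}
Let $0<t_1<t_0$. There is $\delta_0>0$ such that, if $\|\varphi-t\|_{C^2}\leq\delta_0$ for some constant $t\in[t_1,t_0]$, then $M_{\varphi,v}$ is a limit map on $\{u\leq t_0+1\}$ for every field $v$.
\end{lem}
\begin{proof}
Put $w=y-\varphi(x)$, $C_s=\{w\leq s\}\cup\{0\}$ and $s_1=t_0+2$. The level sets of $u$ have positive principal curvatures. For small $\delta_0$, the sets $C_s$ with $0\leq s\leq s_1$ are therefore convex bodies with uniformly positive principal curvatures, and $C_{s_1}\supset\{u\leq t_0+1\}$. Let $V$ be the vector field given by $\dot x=v(x)$, $\dot w=-1$. The move follows $V$ for the time $w_+$.

Let $\delta=s_1/n$ with $n$ large. For $k=n-1,\dots,1$ we perform a round that maps $C_{(k+1)\delta}$ into $C_{k\delta}$. By compactness, there are finitely many supporting half-spaces of $C_{(k-1)\delta}$ whose intersection with $C_{(k+1)\delta}$ lies in $C_{k\delta}$. Project onto them in turn, using the direction $V(q)$ for a half-space $\Pi$ that touches $C_{(k-1)\delta}$ at $q$.

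By the curvature bound, the cap $C_{(k+1)\delta}\setminus\operatorname{int}\Pi$ lies within $O(\sqrt\delta)$ of $q$. In this cap, motion with velocity $V(q)$ lowers $w$ at the rate $1+O(\sqrt\delta)$, so a moving point stays in the cap until it reaches $\partial\Pi$. Thus every point follows a polygonal path whose velocity is within $O(\sqrt\delta)$ of the value of $V$ at its current position. At a point of $\partial\Pi\cap C_{(k+1)\delta}$ such a velocity points strictly into $\Pi$. Later projections of the same round therefore do not take a point out of $\Pi$, and the round ends in $C_{k\delta}$.

Points of $C_0$ never move. Any other point $z\in C_{s_1}$ stays outside the interior of $C_0$ and ends in $\{0\leq w\leq\delta\}$, so its travel time is $w(z)+O(\sqrt\delta)$. By Gr\"onwall's inequality it ends within $O(\sqrt\delta)$ of $M_{\varphi,v}(z)$, uniformly in $z$. Now apply Lemma~\ref{lem:form}.
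\end{proof}

The lemma restricts the profile but not the field. In the rest of this section we allow arbitrary profiles, which will be flattened by a rescaling in Section~\ref{sec:4}. For that rescaling it is essential that the profiles are chosen before the set to be moved is known. Only the fields will depend on that set.

\subsection{Drilling}

We empty a vertical shaft by pushing a thin set radially away from points that it misses, as in the Federer--Fleming projection \cite{FF}. The position of these points lets us control the direction of the push.

Fix $p\in\IS$, a radius $0<r<1/10$, a \emph{slope} $a\in\IR^{d-1}$ with $|a|\leq1$, and numbers $b<H$. Over $D(p,2r)$ we call $y-a\cdot\xi$ the \emph{tilted height}. Let $R$ be the set of points over $D(p,2r)$ with tilted height at least $b$.

\begin{lem}[Drilling]\label{lem:drill}
There is a finite list of profiles with the following property. For every compact $W\subset\{y\leq H\}$ such that $W\cap R$ is thin, fields can be chosen so that the resulting sequence of moves satisfies:
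\begin{itemize}
\item[(a)] The moves fix $\{y\leq H\}\setminus R$. Each point of $W\cap R$ stays in $R$ and is moved at most twice, each time by $O(r)$.
\item[(b)] The image of $W$ has no point over $D(p,r)$ with tilted height greater than $b$.
\end{itemize}
Given a smooth function $f$ on $\mcC$ with bounded $C^2$ norm, we can also arrange the following.
\begin{itemize}
\item[(c)] Whenever a point of $W$ is moved in one step from $z=(\xi,y)$ to $z'=(\xi',y')$,
\begin{align}\label{eq:gain}
\boxed{f(z')-f(z)\geq\frac{|G(z)|\,|\xi'-\xi|^2}{2r}-Cr^2,\qquad G=\nabla_\xi f+a\,\partial_yf}
\end{align}
where $C$ depends only on $d$ and $\|f\|_{C^2}$.
\end{itemize}
\end{lem}
\begin{proof}
Choose $H+1=l_0>l_1>\dots>l_n=b$ with gaps at most $r^2$, and radii $r+r^2=r_0>r_1>\dots>r_{2n+1}=r$. Write $D_k=D(p,r_k)$. For $j=1,\dots,n$ take a smooth $\varphi_j$ with
\begin{align}
\varphi_j=l_j+a\cdot\xi\ \text{ on } D_{2j},\qquad\varphi_j\geq l_j+a\cdot\xi\ \text{ on } D_0,\qquad\varphi_j\geq H+1\ \text{ off } D_{2j-1}
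\end{align}
The fields will be
\begin{align}
v_j=\Lambda_j\beta_j(\xi)(\xi-q_j)
\end{align}
where $\beta_j\geq0$ is smooth and positive exactly on $D_{2j}$, $q_j\in D(p,r)$, and $\Lambda_j>0$.

These moves fix $\{y\leq H\}\setminus R$, map $R$ into itself, and never increase the tilted height. So the current image of $W$ always lies in $\{y\leq H+1\}$, and its part in $R$ is thin. Before step $j$, its part over $D_{2j-2}$ has tilted height at most $l_{j-1}$. Step $j$ therefore moves only points over $D_{2j-1}$ with tilted height in $(l_j,l_{j-1}]$.

Before step $j$, consider the current points over $\overline D_{2j}$ with tilted height exactly $l_{j-1}$. They form a compact thin set. Choose $q_j$ outside its projection. This is possible within any prescribed nonempty open subset of $D(p,r)$. These points flow for the time $l_{j-1}-l_j$, and we take $\Lambda_j$ so large that all of them end outside $D_{2j+1}$.

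A point moved in step $j$ that is not over $D_{2j}$ moves vertically and is never moved again. A point moved over $D_{2j}$ lands at tilted height $l_j$. After step $j+1$, if there is one, it is not over $D_{2j+3}$ and is never moved again. This proves (a), and (b) holds since $D(p,r)\subset D_{2n}$.

For (c), let $G_j$ be the value of $G$ at $\xi=0$, $y=l_j$, and write $G_j=|G_j|e$ with $|e|=1$. Choose $q_j$ within $r^2$ of $-re$. In step $j$, both $z$ and $z'$ have tilted height within $r^2$ of $l_j$. Taylor's formula gives
\begin{align}\label{eq:taylor}
f(z')-f(z)=G_j\cdot(\xi'-\xi)+O(r^2),\qquad G(z)=G_j+O(r)
\end{align}
Since $|\xi'|\leq r+r^2$,
\begin{align}
|\xi'-q_j|^2=|\xi'|^2+2r\,e\cdot\xi'+r^2+O(r^3)\leq2r\,e\cdot(\xi'-q_j)+O(r^3)
\end{align}
The motion is radial from $q_j$, so $\xi'-\xi=\theta(\xi'-q_j)$ with $0\leq\theta\leq1$. Multiplying by $\theta$ and using $\theta^2\leq\theta$ gives $|\xi'-\xi|^2\leq2r\,e\cdot(\xi'-\xi)+O(r^3)$. Together with \eqref{eq:taylor} this proves \eqref{eq:gain}.
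\end{proof}

\subsection{Transport Along an Isotopy}

In \eqref{eq:gain} the possible gain is of order $r$ and the possible loss of order $r^2$. Repeated drilling can therefore keep a thin set inside a moving region.

\begin{prop}[Transport]\label{prop:transport}
Let $\Sigma\subset\mcC$ be closed and bounded above, and suppose that it contains every point vertically below one of its points. Let $\Phi_s$, $0\leq s\leq1$, be a smooth isotopy of $\mcC$ with $\Phi_0=\mathrm{id}$, supported in a compact set $K$ disjoint from $\Sigma$. Let $Z_1,\dots,Z_m\subset\mcC$ be disjoint compact sets and let $U_i$ be a neighborhood of $\Phi_1(Z_i)$.

Then there is a finite list of profiles with the following property. For all compact $W_i\subset Z_i$ such that $W\setminus\Sigma$ is thin, fields can be chosen so that the moves fix $\Sigma$ pointwise and their composition maps each $W_i$ into $U_i$.
\end{prop}
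\begin{proof}
Choose open sets $V_i\supset Z_i$ with disjoint compact closures and $\Phi_1(V_i)\subset U_i$. Take a smooth $f$, constant outside a compact set, such that $f\geq1$ on $Z$, $f<0$ off $V$, and $f$ has no critical value in $[0,1]$. It is obtained from a bump function by rescaling an interval of regular values, which exists by Sard's theorem. Put $f_s=f\circ\Phi_s^{-1}$. These functions are uniformly bounded in $C^2$, and for some $c_0,C_0>0$,
\begin{align}
|\nabla f_s|\geq c_0\ \text{ on }\{0\leq f_s\leq1\},\qquad|\partial_sf_s|\leq C_0,\qquad\partial_sf_s=0\ \text{ off } K
\end{align}
Choose $\sigma>0$ with $2\sigma<\dist(K,\Sigma)$, and let $K'$ be the closed $\sigma$-neighborhood of $K$. Every point in or vertically above $K'$ has distance more than $\sigma$ from $\Sigma$. Choose $H$ such that $\Sigma$, $K'$ and all $\Phi_s(V)$ lie below the height $H-1$. In what follows $r$ is small, and the positive constants $c,C$ do not depend on $r$, $s$ or $W$.

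\emph{Passes.} Take a maximal $r/4$-separated subset of $\IS$. Divide it into $\kappa$ groups, with $\kappa$ depending only on $d$, such that points in the same group are more than $4r$ apart. A \emph{pass} goes through these points $p$ group by group. Whenever the vertical line over $p$ meets $K'$, it applies Lemma~\ref{lem:drill} with the function $f_s$, and with $b$ equal to the lowest height of $K'$ on that line. For small $r$ the regions $R$ miss $\Sigma$. So $\Sigma$ is fixed, and the part of the moving set outside $\Sigma$ remains thin. A point is moved by at most one drilling in each group, and hence makes at most $2\kappa$ steps in a pass.

A \emph{double pass} is a pass with all slopes zero followed by a pass with all slopes of length one. Suppose that it takes a point $z$ of the moving set to $z^*$. By Lemma~\ref{lem:drill},
\begin{align}\label{eq:loss}
\dist(z,z^*)\leq Cr,\qquad f_s(z^*)\geq f_s(z)-Cr^2
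\end{align}
We claim that moreover
\begin{align}\label{eq:progress}
f_s(z^*)\geq f_s(z)+cr\qquad\text{if }\dist(z,K)\leq\sigma/2\text{ and }0\leq f_s(z)\leq1
\end{align}
At such a point $z$, either $|\nabla_xf_s|\geq c_0/3$, or $|\nabla_xf_s+a\,\partial_yf_s|\geq c_0/3$ for every unit vector $a$. So in one of the two passes we have $|G|\geq c_0/4$ at every step of this point. At the start of that pass the point lies within horizontal distance $r/4$ of some net point $p$. We drill at $p$, with $b$ at least $\sigma/4$ below the height of $z$. By Lemma~\ref{lem:drill}(b), the point is not over $D(p,r)$ after that drilling. One of its steps in the pass therefore has $|\xi'-\xi|\geq3r/(8\kappa)$. Summing \eqref{eq:gain} over all its steps proves \eqref{eq:progress}.

\emph{Following the isotopy.} Let $n=\lceil C_0/(cr)\rceil$ and $s_k=k/n$, so that $|f_{s_{k+1}}-f_{s_k}|\leq cr$. Perform double passes for $s=s_0,\dots,s_{n-1}$. We show by induction that after $k$ of them the image of $W$ satisfies
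\begin{align}\label{eq:invariant}
f_{s_k}\geq1-cr-kCr^2
\end{align}
As $n=O(1/r)$, the right side exceeds $1/2$ for small $r$. In particular the moving set stays below the height $H$, as Lemma~\ref{lem:drill} requires.

The case $k=0$ is clear. Let the next double pass take $z$ to $z^*$. If $z^*\notin K$, then $f_{s_{k+1}}(z^*)=f_{s_k}(z^*)$ and \eqref{eq:loss} suffices. If $z^*\in K$ and $f_{s_k}(z)\leq1$, then \eqref{eq:progress} gives $f_{s_{k+1}}(z^*)\geq f_{s_k}(z)$. If $f_{s_k}(z)>1$, then \eqref{eq:loss} gives $f_{s_{k+1}}(z^*)\geq1-Cr^2-cr$. This proves \eqref{eq:invariant}.

Let $z_k$ be the position of a point of $W_i$ after $k$ double passes. By \eqref{eq:invariant}, the points $\Phi_{s_k}^{-1}(z_k)$ lie in $V$, and consecutive ones are $O(r)$ apart. For small $r$ they all lie in $V_i$, so $z_n\in U_i$. Neither $r$ nor the profiles depend on $W$.
\end{proof}

\section{Construction of a Separating Network}\label{sec:4}

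We now assume \eqref{eq:criterion}. The construction lowers a convex hypersurface through the levels of $u$. The data it has passed are stored in a very thin shell next to it, in which Proposition~\ref{prop:transport} is available. The escape paths are what allows the stored data to be made thin. When all data have been passed, an isotopy pulls the balls apart.

\subsection{Preparations}

Normalize $u$ so that $o=0$ and $u(0)=0$, and use the cylinder coordinates of Section~\ref{sec:3}. If $0$ lies in none of the balls, add the class $\{0\}$ with a small ball around it. This adds only $0$ to the trapped set. After enlarging the balls slightly and renumbering, we may assume that their interiors cover the trapped set and that $0\in\operatorname{int}B_1$.

\paragraph{The Final Isotopy.}
Choose $t_2>0$ with $\{u\leq t_2\}\subset\operatorname{int}B_1$, and discs $D_2,\dots,D_m\subset\IS$ with disjoint closures. There is a compactly supported smooth isotopy of $\IR^d$, starting at the identity and stationary near $0$, whose final map $\Psi$ satisfies
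\begin{align}\label{eq:final}
\Psi(B_1)\subset\{u<t_2\},\qquad\Psi(B_i)\subset D_i\times(t_2+2,\infty)\quad\text{for } i\geq2
\end{align}
Indeed, contract each ball radially inside a slightly larger smooth ball. The ball $B_1$ is contracted toward $0$, with the vector field cut off very near $0$. The others, once small enough, are carried to their targets by an isotopy of the connected manifold $\{u>t_2\}$ that moves their centers there.

\paragraph{Constants.}
Choose $t_1\in(0,t_2)$ such that this isotopy is stationary near $\{u\leq t_1\}$, and put
\begin{align}
Y=\trap_u(X)\cup\{u\leq t_1\},\qquad Y_i=Y\cap B_i\supset X_i
\end{align}
Every point on an escape path escapes. Hence every point outside $Y$ has an escape path that avoids $Y$.

From now on distances are measured in $\mcC$. Let $\Omega_i$ be the open $20\rho$-neighborhood of $Y_i\cap\{y\geq t_1\}$, where $\rho\in(0,1/10)$ is so small that $\Omega_i\subset B_i\setminus\{0\}$. Choose $t_0>\max_Yu+\rho$, and take $\delta_0\leq\rho$ as in Lemma~\ref{lem:realize}.

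\subsection{Fronts}

A \emph{floor} at level $t\in[t_1,t_0]$ is a smooth function $\tau\geq t_1$ on $\IS$ with $\|\tau-t\|_{C^2}\leq\delta_0/2$. In particular $|\tau-t|\leq\rho/2$. A \emph{front} at level $t$ is a pair $(\tau,S)$ of such a floor and a closed set $S\subset\IS$ satisfying:
\begin{itemize}
\item[(F1)] The interior of $S$ contains $\{x:(x,\tau(x))\in Y\}$.
\item[(F2)] Every point of $S\times\{t\}$ is within $2\rho$ of $Y$.
\end{itemize}
Let $Y_i^\tau$ be the part of $Y_i$ on or below the graph of $\tau$, including $0$ if $i=1$. Define
\begin{align}
\Sigma=\{(x,y):x\in S,\ y\leq\tau(x)\},\qquad h_\eta(x,y)=\bigl(x,\tau(x)+\eta(y-\tau(x))\bigr)
\end{align}
For small $\eta>0$, the map $h_\eta$ compresses a bounded part of $\mcC$ into a thin shell around the floor.

\begin{definition}[Carriers]\label{def:carry}
Compact sets $Z_1,\dots,Z_m\subset\mcC$, possibly empty, are \emph{carriers} for the front if, for every sufficiently small $\eta>0$, there are a limit map $P$ on $X$ and compact sets $W_i\subset Z_i$ such that
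\begin{align}
\boxed{P(X_i)\subset Y_i^\tau\cup h_\eta(W_i)\ \text{ for all } i,\qquad W\setminus\Sigma\ \text{ is thin}}
\end{align}
Both $P$ and $W$ may depend on $\eta$. The front is \emph{reached} if it has carriers satisfying
\begin{align}\label{eq:reached}
Z_i\subset\Omega_i\cap\{y>\tau(x)-\rho\}
\end{align}
\end{definition}

\paragraph{Compression of Moves.}
Directly from the definitions,
\begin{align}\label{eq:compress}
\boxed{h_\eta\circ M_{\varphi,v}\circ h_\eta^{-1}=M_{\tau+\eta(\varphi-\tau),\,v/\eta}}
\end{align}
For any fixed $\varphi$ and all small $\eta$, Lemma~\ref{lem:realize} shows that this compressed move is a limit map, whatever $v$ is. Suppose that $M_{\varphi,v}$ fixes $\Sigma$ pointwise. Then so does the compressed move, since $h_\eta(\Sigma)=\Sigma$. By (F1) and compactness, the rest of $Y^\tau$ lies a positive distance below the floor. So for small $\eta$ the compressed move fixes all of $Y^\tau$. The bound on $\eta$ depends on $\varphi$ but not on $v$.

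Consequently, Lemma~\ref{lem:drill} with $R\cap\Sigma=\emptyset$ and Proposition~\ref{prop:transport} can be applied to carriers. In particular, if the $Z_i$ are disjoint carriers and $\Phi_s$ is compactly supported off $\Sigma$, then any compact neighborhoods of the sets $\Phi_1(Z_i)$ are carriers.

\subsection{Advancing the Front}

For a disc $D$, let $2D$ and $3D$ be the concentric discs with twice and three times the radius.

\begin{lem}[Local Changes of a Front]\label{lem:local}
Let $(\tau,S)$ be a reached front at level $t$, and let $D$ be a disc of radius at most $\rho$.
\begin{itemize}
\item[(a)] Let $\tau'\leq\tau$ be a floor at level $t$ that equals $\tau$ off $D$. If the interior of $S$ contains the projection of $Y\cap\{\tau'\leq y\leq\tau\}$, then $(\tau',S)$ is reached.
\item[(b)] If $\tau\equiv t$, the set $\overline{2D}\times\{t\}$ misses $Y$, and $D\not\subset S$, then $(t,S\setminus D)$ is reached.
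\end{itemize}
\end{lem}
\begin{proof}
In both cases the new pair is a front. We mark its objects with primes, so that $\tau'=\tau$ in (b). We open a shaft over $2D$, change the front at its bottom, and close the shaft again. Let $p$ be the center of $D$, let $Z_i$ be carriers satisfying \eqref{eq:reached}, and choose $H>t+1$ with $Z\subset\{y<H-1\}$.

\emph{Opening the shaft.} If $\overline{3D}$ meets $S$, put $b=t+\rho$. By (F2), the set
\begin{align}
Q=\overline{3D}\times[t-2\rho,t+2\rho]
\end{align}
then lies in $\Omega_j$ for one index $j$. If $\overline{3D}$ misses $S$, put $b=t-3\rho$. In both cases $\overline{3D}\times[b,\infty)$ misses $\Sigma$ and $\Sigma'$.

Drill at $p$ down to $b$, with slope zero and a very small radius $r$. This gives carriers $Z_i^1$ that still satisfy \eqref{eq:reached}, lie below $H$, and miss $D(p,r)\times(b,\infty)$. Let $\chi^s$ be a radial flow supported in $3D$ with $\chi^1(D(p,r))\supset\overline{2D}$. Let $\theta$ be a smooth function with compact support in $[b,\infty)$ that equals $1$ on $[b+\rho,H]$. Transport along the isotopy
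\begin{align}
\Phi_s(x,y)=(\chi^{s\theta(y)}(x),y)
\end{align}
The sets $\Phi_1(Z_i^1)$ have no point over $\overline{2D}$ with $y\geq b+\rho$. If $\overline{3D}$ misses $S$, they have no point over $\overline{2D}$ at all. Otherwise their points over $\overline{2D}$ satisfy $\tau-\rho<y<t+2\rho$. These points lie in $Q=\Phi_1(Q)$, so they occur only for $i=j$.

All these conditions are open. We may thus take disjoint compact neighborhoods $Z_i^2\subset\{y<H\}$ of the sets $\Phi_1(Z_i^1)$ with the same properties, such that the sets $\Phi_1^{-1}(Z_i^2)$ satisfy \eqref{eq:reached}. They are carriers. Choose $\rho'\in(0,\rho)$ such that $y>\tau-\rho'$ on the part of $Z^2$ over $\overline{2D}$, and put
\begin{align}
Q'=\{(x,y):x\in\overline{2D},\ \tau'(x)-\rho'\leq y\leq t+2\rho\}
\end{align}
We claim that the sets $Z_i^2$, with $Q'$ added to $Z_j^2$ when $\overline{3D}$ meets $S$, are carriers for the new front. Let $W_i\subset Z_i^2$ be as in Definition~\ref{def:carry}.

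\emph{The claim in case (a).} Take a smooth $\psi\geq0$ that vanishes on $D$ and satisfies $\tau+\psi\geq H$ off $2D$. For small $\eta$, the vertical move $M_{\tau'+\eta\psi,0}$ is a limit map. It sends $h_\eta(x,y)$ to $h'_\eta(x,y')$, where
\begin{align}
y'=\tau'(x)+\min\Bigl\{y-\tau(x)+\frac{\tau(x)-\tau'(x)}{\eta},\ \psi(x)\Bigr\}
\end{align}
The map $(x,y)\mapsto(x,y')$ is Lipschitz and sends $\Sigma$ into $\Sigma'$, so the image of $W$ is thin off $\Sigma'$. It fixes the points of $W$ that are not over $2D$ and sends the others into $Q'$.

The move also fixes $Y^{\tau'}$. Any remaining points of $Y^\tau$ lie over $D\cap S$ and in $Q$, so they belong to $Y_j$. They are sent to the graph of $\tau'$ over $\overline D\cap S$. This graph is a compact subset of $Q'\cap\Sigma'$ fixed by $h'_\eta$, and we add it to $W_j$.

\emph{The claim in case (b).} We may assume that $D$ meets $S$, since otherwise the front does not change. The set $W$ is thin over the nonempty open set $D\setminus S$. Choose $q\in D\setminus S$ outside the projection of $W$. Take a profile $\varphi\geq t-\rho'$ with equality on $\overline D$ and with $\varphi\geq H$ off $2D$. Let $v=\Lambda\beta(\xi)(\xi-q)$, where $\beta\geq0$ is smooth and positive exactly on $D$. Since $\overline{2D}\times\{t\}$ misses $Y$, the compressed move \eqref{eq:compress} fixes $Y^\tau$ for small $\eta$, for all $q$ and $\Lambda$.

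On the part of $W$ over $\overline D$, both the flow time $y-\varphi(x)$ and the distance from $x$ to $q$ are bounded below by positive numbers. As $\Lambda\to\infty$, the moves therefore converge uniformly on $W$. The limit sends the points over $D$ into the thin set $\partial D\times\{t-\rho'\}$. On the other points it is the Lipschitz map $(x,y)\mapsto(x,\min(y,\varphi(x)))$, which sends those in $\Sigma$ into $\Sigma'$. So the image of $W$ is thin off $\Sigma'$, and every moved point ends in $Q'$. This proves the claim.

\emph{Closing the shaft.} The carriers in the claim are disjoint. Transport them along $\Phi_s^{-1}$. The sets $\Phi_1^{-1}(Z_i^2)$ satisfy \eqref{eq:reached} for $\tau$, and hence for $\tau'$. When $Q'$ was added, $\Phi_1$ preserves $Q$ and the height, and is the identity below $t+\rho$. So $\Phi_1^{-1}(Q')\subset\Omega_j\cap\{y>\tau'-\rho\}$. Small compact neighborhoods of these sets show that the new front is reached.
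\end{proof}

\begin{prop}[Descent]\label{prop:descent}
The front $(t_1,\IS)$ is reached.
\end{prop}
\begin{proof}
Consider the compact set of points in $\IS\times[t_1,t_0]$ at distance at least $\rho$ from $Y$. It contains $\IS\times\{t_0\}$. Cover it by finitely many sets that miss $Y$, each the product of a closed disc and a compact interval. To each attach an escape path from the center of its top. Let $E$ be the part of the resulting union with $y\leq t_0$. Then $E$ is compact and misses $Y$, and each of its points is joined within $E$ to the level $t_0$ by a path of nondecreasing height.

Choose $\sigma\in(0,\rho/2)$ with $\dist(E,Y)>4\sigma$, and define
\begin{align}
E_t=\{x:(x,t)\in E\},\qquad S_t=\{x:\dist(x,E_t)\geq\sigma\}
\end{align}
where $S_t=\IS$ if $E_t$ is empty. Every point of $S_t\times\{t\}$ is within $\rho$ of $Y$, and $(t,S_t)$ is a front. We have $S_{t_1}=\IS$ and $S_{t_0}=\emptyset$. The front $(t_0,\emptyset)$ is reached, with $P=\mathrm{id}$ and empty carriers.

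Fix a smooth partition of unity $\beta_1,\dots,\beta_n$ on $\IS$ subordinate to discs of radius $\rho$. It suffices to pass from $t$ to $t'=t-\delta\geq t_1$ whenever $0<\delta\leq\sigma$ and $\delta\sum_k\|\beta_k\|_{C^2}\leq\delta_0/2$.

\emph{Lowering the floor.} The projection of $Y\cap\{t'\leq y\leq t\}$ has distance more than $3\sigma$ from $E_t$, so it lies in the interior of $S_t$. Apply Lemma~\ref{lem:local}(a) successively with the floors $t-\delta(\beta_1+\dots+\beta_k)$. It follows that $(t',S_t)$ is reached. As $\delta\leq\rho$, this is also a front at level $t'$.

\emph{Changing the set $S$.} Let $E^*$ be the projection of $E\cap\{t'\leq y\leq t\}$. If $D$ has radius $5\sigma/4$ and center in $E^*$, then $\overline{2D}\times\{t'\}$ is within $7\sigma/2$ of $E$ and misses $Y$. Cover the closed $\sigma$-neighborhood of $E_{t'}$ by finitely many such discs with centers in $E_{t'}$. By the path property of $E$, each of these centers is joined within $E^*$ to a point of $E_t$, which lies outside $S_t$. So each covering disc is the last member of a finite chain of such discs, in which the first is not contained in $S_t$ and consecutive ones intersect.

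Remove the discs of these chains from $S_t$ one at a time. Each meets the complement of the current set, so Lemma~\ref{lem:local}(b) applies. We arrive at a reached front $(t',S)$ with $S\subset S_{t'}$. Enlarging $S$ only weakens the requirement in Definition~\ref{def:carry}, so $(t',S_{t'})$ is reached.
\end{proof}

\subsection{The Final Layers}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
For the front $(t_1,\IS)$ we have $Y_1^\tau=\{u\leq t_1\}$, and $Y_i^\tau=\emptyset$ for $i\geq2$. By Proposition~\ref{prop:descent} it has carriers contained in the balls $B_i$. The isotopy leading to \eqref{eq:final} is supported off $\Sigma=\{y\leq t_1\}$. Transport along it gives carriers
\begin{align}
Z_1\subset\{y<t_2\},\qquad Z_i\subset D_i\times(t_2+2,\infty)\quad\text{for } i\geq2
\end{align}
Fix a small $\eta$. The image of $X_1$ lies in the convex body $C=\{u\leq t_1+\eta(t_2-t_1)\}$, which the next two compressed moves fix.

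The first has profile $t_2+1$ and field $\Lambda v$, where the flow of $v$ contracts each $\overline D_i$ to its center. Letting $\Lambda\to\infty$, we obtain a limit map that sends $X_2,\dots,X_m$ to distinct points. The second has profile $t_2+1/2$. With a suitable field it keeps these points distinct and brings them as close as we like to a fixed point $h_\eta(x_*,t_2+1/2)\notin C$. A linear functional then strictly separates them from $C$, and after a small perturbation it also takes distinct values on them. It maps the images of the classes into disjoint compact intervals. Replacing the limit map by a sufficiently close narrow network completes the proof.
\end{proof}

\section{Application to Links, Convex Sets and Tubes}\label{sec:5}

\subsection{Data of Small Dimension}

\begin{cor}[Thin Classes]\label{cor:thin}
If $X$ is thin, then the classes are separable if and only if they lie in pairwise disjoint smooth balls.
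\end{cor}
\begin{proof}
Take $u=|z|^2$. For $z\notin X$, the directions from $z$ to points of $X$ form a Lipschitz image of $X$, and hence a null set in $\IS$. So some ray from $z$, with direction $w$ satisfying $z\cdot w\geq0$, misses $X$. Thus $\trap_u(X)=X$, and Theorem~\ref{thm:main} applies.
\end{proof}

This covers finite unions of compact smooth submanifolds of codimension at least two. Recall that a two-component link in $\IR^3$ is \emph{split} if its components lie in disjoint smooth balls. A ReLU network of width $3$ can therefore separate the components of every split link, however they are knotted or positioned, and of no other link. For example, the Whitehead link has linking number zero but is not split, so it is not separable.

\subsection{Convex Classes}

\begin{cor}[Convex Classes]\label{cor:convex}
Let $X_1,\dots,X_m\subset\IR^d$ be pairwise disjoint compact convex sets. For any $c_1,\dots,c_m\in\IR$ there is a narrow network that equals $c_i$ on $X_i$ for all $i$.
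\end{cor}
\begin{proof}
Small smooth convex neighborhoods of the sets are disjoint smooth balls. Take $u=|z|^2$, and $\sigma>0$ such that the sets are more than $2\sigma$ apart. A point $z\notin X$ is within distance $\sigma$ of at most one set. Choose a unit vector $w$ with $z\cdot w\geq0$, parallel to a hyperplane that strictly separates $z$ from that set, if there is one. The segment from $z$ to $z+\sigma w$ avoids $X$, and $u$ increases monotonically along it by at least $\sigma^2$. Repeating this step gives an escape path. So $\trap_u(X)=X$, and we apply Theorem~\ref{thm:main} and Lemma~\ref{lem:labels}.
\end{proof}

\begin{rem}[Networks with Several Outputs]
Theorem~\ref{thm:main} also applies to classifiers with $m$ outputs, where output $i$ must be strictly largest on $X_i$. Such a classifier maps the classes to sets with disjoint convex hulls in its last hidden layer, so they are separable by Corollary~\ref{cor:convex}. Conversely, if $F=i$ on $X_i$, then the outputs $2iF-i^2$ classify correctly.
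\end{rem}

\subsection{A Geometric Obstruction}

\begin{prop}[A Bent Tube and a Point]\label{prop:tube}
For every $d\geq2$ there are a piecewise smooth $(d-1)$-dimensional disc $X_1\subset\IR^d$ and a one-point set $X_2$ that lie in disjoint smooth balls but are not separable.
\end{prop}
\begin{proof}
Write $\IR^d=\IR\times\IR^{d-1}$. Since $d\geq2$, there is a diffeomorphism $\Theta$ of $\IR^d$ that maps $(1,0),\dots,(d+1,0)$ to the vertices of a $d$-simplex and $(d+2,0)$ to its barycenter. Let $\Delta\subset\IR^{d-1}$ be a small closed ball centered at $0$, and put
\begin{align}
X_1=\Theta\bigl((\{0\}\times\Delta)\cup([0,d+3]\times\partial\Delta)\bigr),\qquad X_2=\{\Theta(1/2,0)\}
\end{align}
Thus $X_1$ is a tube closed at one end, and $X_2$ lies inside it near that end. A diffeomorphism that fixes $X_1$ slides the point out of the open end and far away, where round balls separate the two sets. Their preimages are the required smooth balls.

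Let $u$ be any potential and let $0<s\leq1/2$. A path from $\Theta(s,0)$ to infinity that avoids $X_1$ meets the sections $\Theta(\{k\}\times\Delta)$ at points $z_1,\dots,z_{d+2}$, in this order. If $\Delta$ is small enough, independently of $u$ and the path, then $z_{d+2}$ lies in the interior of the simplex spanned by $z_1,\dots,z_{d+1}$. Strict convexity gives $u(z_{d+2})<\max_{k\leq d+1}u(z_k)$, so the path is not an escape path. Hence $\trap_u(X)$ contains the arc $\Theta([0,1/2]\times\{0\})$. This arc joins $X_1$ to $X_2$, so \eqref{eq:criterion} cannot hold.
\end{proof}

By \cite{YZZ}, these two classes are separated by a leaky ReLU network of width $d$. So the two activations differ at this width already for binary classification. Since a diffeomorphism makes the pair linearly separable, the example also shows that no topological invariant of the embedded classes decides separability by narrow ReLU networks.

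\section{Conclusion}\label{sec:6}

We have characterized the classification problems that ReLU networks can solve with width equal to the input dimension. Both parts of the criterion come from viewing the layers as projections. Projections are limits of diffeomorphisms, which forces the classes to lie in disjoint balls. Their fibers leave a nested sequence of convex sets, which forces the balls to cover the trapped set of some potential. The transport construction shows that there is no further obstruction. For thin data only the first condition remains, and for convex classes both are automatic.

The proof uses compactness and several limits, and it gives no useful bound on the depth. It also keeps track only of the class of each point. It therefore does not determine which general continuous functions are uniform limits of narrow networks.

\end{document}
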